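# EXACT EXPONENTS IN THE GAUSSIAN APPROXIMATION OF EMPIRICAL MOMENT GENERATING AND GENERALIZED MEAN PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the best possible power of $n$ in the sup-norm Gaussian approximation, in probability, of the empirical moment generating process of $X$ and of the generalized mean process of $e^X$. One tail of $X$ is assumed to have an exponentially decaying density, and the other to be of the same kind or lighter than every exponential. The parameter runs over a compact interval containing zero and interior to the range of finite variance. The first exponent is given by the boundary derivative of a harmonic measure, and for a single exponential tail by a complete elliptic integral. The second also depends on the complex zeros of $Ee^{zX}$. If instead this function is entire of finite order, the exponent for generalized means is $1/2$ for every nondegenerate law except the lognormal, where the optimal rate is $n^{-(1/4+o(1))\log\log n}$.

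**1. Introduction.** Let $X,X_1,X_2,\ldots$ be independent nondegenerate random variables (rv) with distribution function $F$, and let $B_n$ be Brownian bridges. For $g\in L^2(F)$ put

$$\beta_n(g):=n^{-1/2}\sum_{i=1}^n\big(g(X_i)-Eg(X)\big),\qquad W_n(g):=\int g(x)\,dB_n(F(x)).$$

Write $m(z):=Ee^{zX}$ and $m_n(z):=n^{-1}\sum_{i\le n}e^{zX_i}$. The *empirical moment generating process* and its Gaussian counterpart are

$$M_n(z):=n^{1/2}(m_n(z)-m(z)),\qquad \Gamma_n(z):=W_n(e^{z\,\cdot})=-z\int e^{zx}B_n(F(x))\,dx .$$

Thus $M_n$ is also the *empirical moment process* of the positive rv $e^{X_i}$. Their *generalized mean process* is

$$D_n(t):=n^{1/2}\big(m_n(t)^{1/t}-d(t)\big),\qquad d(t):=m(t)^{1/t},$$

extended to $t=0$ by continuity. Fix $I=[a,b]$ with $a\le0\le b$ and $a<b$, and set

$$\Delta_n^M:=\sup_{t\in I}|M_n(t)-\Gamma_n(t)|,\qquad \Delta_n^D:=\sup_{t\in I}\Big|D_n(t)-\frac{d(t)}{t\,m(t)}\Gamma_n(t)\Big|.$$

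A *coupling* is any joint law of $(X_1,\ldots,X_n)$ and $B_n$. No relation is required between the bridges for different $n$.

Weak convergence of $M_n$ is due to S. Csörgő [7]. M. Csörgő, S. Csörgő, Horváth and Mason ([5], Theorems 2.1 and 5.1) proved the following.

THEOREM A. *If $m(2a)+m(2b)<\infty$, there are couplings for which $\Delta_n^M=o_P(1)$ and, when $a<0<b$, also $\Delta_n^D=o_P(1)$.*

We ask how far $o_P(1)$ can be improved. Call $\gamma^*$ the *critical exponent* of $\Delta_n$ if

* for some sequence of couplings, $n^\gamma\Delta_n\to0$ in probability for all $\gamma<\gamma^*$;
* for every sequence of couplings, $n^\gamma\Delta_n\to\infty$ in probability for all $\gamma>\gamma^*$.

By a diagonal argument it is enough to construct couplings for each $\gamma<\gamma^*$ separately.

We say that the right tail has *index* $\lambda\in(0,\infty)$ if $F$ has, on some right half-line, a density $f$ with $x^{-1}\log f(x)\to-\lambda$. It has index $\lambda=\infty$ if $m(t)<\infty$ for all $t>0$. The index $\mu$ of the left tail is that of the right tail of $-X$. In Sections 2, 4 and 5 we assume:

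(T) *Both indices exist, at least one is finite, and $-\mu/2<a\le 0\le b<\lambda/2$.*

Nothing is assumed about $F$ on bounded sets.

The best earlier rate that we know comes from the Komlós–Major–Tusnády approximation [10], or its weighted forms [6], [12], through integration by parts. Under (T) this gives $O_P(n^{-\gamma})$ for every $\gamma$ below

$$\gamma_0:=\min\{1/2-b/\lambda,\ 1/2+a/\mu\}.$$

Couplings for general classes of functions are studied in [3] and [4]. Lower bounds for smoothness classes are given in [8], together with a mean square lower bound of order $n^{-1/2}$ caused by skewness. The latter does not restrict rates in probability.

The aim of this paper is to compute the critical exponents of $\Delta_n^M$ (Theorem 4.1) and $\Delta_n^D$ (Theorem 5.1) under (T). Both are strictly larger than $\gamma_0$, both may exceed $1/2$, and they need not be equal. For the standard exponential law both equal

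$$\Big(\frac12-b\Big)\mathbf K\Big(\frac{1-2b}{1-2a}\Big),\qquad \mathbf K(k):=\int_0^1\frac{ds}{\sqrt{(1-s^2)(1-k^2s^2)}},$$

whereas $\gamma_0=1/2-b$. Entire $m$ are considered in Theorem 6.1.

Two known ideas are used. Harmonic measure governs the loss of accuracy in analytic continuation (cf. [14]). Also, sums of smooth random vectors of fixed dimension converge in total variation (cf. [2]), so they can be made equal to Gaussian vectors with high probability. We need a version of the second fact for a number of coordinates of order $\log n$.

Throughout, $L:=\log n$, and $c,C$ are positive constants that do not depend on $n$.

**2. Harmonic measure and mixtures of exponentials.** Let

$$\Omega:=\{z:\ -\mu/2<\operatorname{Re}z<\lambda/2\}.$$

The processes $M_n$ and $\Gamma_n$ are holomorphic in $\Omega$, vanish at $0$, and have second absolute moments at most $m(2\operatorname{Re}z)$. By the mean value inequality they are $O_P(1)$ uniformly on compact subsets of $\Omega$.

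Let $\omega$ be the *harmonic measure* of $I$ in $\Omega$. It is continuous, harmonic in $\Omega\setminus I$, equal to $1$ on $I$, and equal to $0$ on $\partial\Omega$ and at infinity. It extends harmonically across $\partial\Omega$, where its normal derivative does not vanish. With $\omega'$ the derivative along the real axis, define

$$\gamma_+:=\frac1{\lambda|\omega'(\lambda/2)|},\qquad \gamma_-:=\frac1{\mu\,\omega'(-\mu/2)},\qquad \gamma_M:=\min(\gamma_+,\gamma_-),\tag{2.1}$$

where a term belonging to an infinite index is $\infty$. We write the proofs for $\lambda<\infty$, the other case being a mirror image. Expressions belonging to an infinite $\mu$ are to be omitted.

For $0<\theta<1$ let $K_\theta:=\{\omega\ge\theta\}$. Since $\Omega\setminus I$ is conformally an annulus, $K_\theta$ is bounded by an analytic Jordan curve surrounding $I$. Let $\sigma_-(\theta)<0<\sigma_+(\theta)$ be the extreme values of $\operatorname{Re}z$ on $K_\theta$, and put

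$$H_\theta(x):=\max\{e^{\sigma_-(\theta)x},e^{\sigma_+(\theta)x}\},\qquad \|h\|_\theta:=\max_{K_\theta}|h|.$$

For $y>0$ the function $\omega(\bar z+iy)-\omega(z)$ is superharmonic in $\Omega\cap\{\operatorname{Im}z>y/2\}$ and has zero boundary values. Hence $\omega(x\pm iy)\le\omega(x)$. Consequently $\omega(\sigma_\pm(\theta))=\theta$, and as $\theta\downarrow0$,

$$\sigma_+(\theta)=\lambda\{1/2-(\gamma_++o(1))\theta\},\qquad \sigma_-(\theta)=-\mu\{1/2-(\gamma_-+o(1))\theta\}.\tag{2.2}$$

We use the *two-constants theorem* (cf. [13]). If a bounded holomorphic function is at most $A_1$ in modulus on a part of the boundary with harmonic measure $w(z)$, and at most $A_2$ on the rest, then its modulus at $z$ is at most $A_1^{w(z)}A_2^{1-w(z)}$.

LEMMA 2.1. *Let $h$ be holomorphic near $K_\theta$, and let $0<\delta\le1$.*

(i) *If $|h|\le\delta$ on $I$, then $|h(z)|\le\delta^{\omega(z)-\theta}(1+\|h\|_\theta)$ on $K_\theta$.*

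(ii) *If $\|h\|_{L^2(I)}\le\delta$, then $\max_I(|h|+|h'|)\le C_{\theta,\eta}\,\delta^{1-\eta}(1+\|h\|_\theta)$ for every $\eta>0$.*

Proof. The harmonic measure of $I$ inside $K_\theta$ is $(\omega-\theta)/(1-\theta)$, which gives (i). For (ii), apply the two-constants theorem to $\int_a^zh$, which is $O(\delta)$ on $I$. Then use Cauchy's estimates in a neighbourhood of $I$ where this harmonic measure exceeds $1-\eta$. ∎

Fix $x_0>0$ so large that, for every $\varepsilon>0$, we have $f(x)\ge c_\varepsilon e^{-(\lambda+\varepsilon)x}$ for all $x\ge x_0$, and similarly for $x\le-x_0$. Put

$$N_\varepsilon(g):=\int_{x_0}^\infty|g(x)|e^{-(\lambda/2+\varepsilon)x}dx+\int_{-\infty}^{-x_0}|g(x)|e^{(\mu/2+\varepsilon)x}dx .$$

By the Schwarz inequality,

$$N_\varepsilon(g)\le C_\varepsilon\|g\|_{L^2(F)}.\tag{2.3}$$

For a real signed measure $\nu$ on $I$, of total variation $\|\nu\|$, write

$$g_\nu(x):=\int e^{tx}d\nu(t),\qquad \tilde\nu(z):=\int\frac{d\nu(t)}{z-t}.$$

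LEMMA 2.2. *Given $\theta,\eta\in(0,1)$, there are $\varepsilon,C>0$ with the following property. If $N>0$, $R\ge1$, $N_\varepsilon(g_\nu)\le N$ and $\|\nu\|\le NR$, then*

$$|\tilde\nu(z)|\le CNR^{\theta+\eta}\quad(z\in\partial K_\theta),\qquad |g_\nu^{(j)}(x)|\le CNR^{\theta+\eta}H_\theta(x)\quad(x\in\mathbb R,\ j=0,1,2).$$

Proof. We may take $N=1$. Let $I_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $I$, and let $\Omega_\varepsilon$ be $\Omega$ widened by $\varepsilon$. Let $\omega_\varepsilon$ be the harmonic measure of $\partial I_\varepsilon$ in $\Omega_\varepsilon\setminus I_\varepsilon$. Comparison with a linear function of $\operatorname{Re}z$ gives $\omega_\varepsilon=O(\varepsilon)$ on $\partial\Omega$, while $\omega\to1$ uniformly on $\partial I_\varepsilon$ as $\varepsilon\to0$. By the maximum principle we can fix $\varepsilon$ so that $I_\varepsilon$ lies inside $K_\theta$ and $\omega_\varepsilon\le\omega+\eta/2$ on $\Omega\setminus I_\varepsilon$.

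The entire function $\int_{x_0}^zg_\nu$ is bounded by $C$ on $[x_0,x_0+1]$ and by $C_\rho R$ on $|z|\le\rho$. Consider this disc slit along $[x_0,x_0+1]$. For large $\rho$, the harmonic measure of its outer circle is at most $\eta/2$ on $|z|\le x_0+1$. The two-constants theorem and Cauchy's estimate give $|g_\nu|\le CR^{\eta/2}$ on $[-x_0,x_0]$.

Now

$$\tilde\nu(z)=\int_0^\infty e^{-zx}g_\nu(x)\,dx\quad(\operatorname{Re}z>b),\qquad \tilde\nu(z)=-\int_{-\infty}^0e^{-zx}g_\nu(x)\,dx\quad(\operatorname{Re}z<a).$$

Hence $|\tilde\nu|\le CR^{\eta/2}$ on $\partial\Omega_\varepsilon$. Also $|\tilde\nu|\le R/\varepsilon$ outside $I_\varepsilon$. The two-constants theorem in $\Omega_\varepsilon\setminus I_\varepsilon$ proves the first assertion. The second follows from

$$g_\nu^{(j)}(x)=\frac1{2\pi i}\oint_{\partial K_\theta}z^je^{zx}\tilde\nu(z)\,dz.\qquad∎$$

Let $\mathscr G_n$ be sets of real functions with $Eg(X)=0$ and $Eg^2(X)=1$. Call the sequence $(\mathscr G_n)$ *regular* if there are $q\in(2,3]$ and $c>0$ such that, for each $\eta>0$, all large $n$ and all $g\in\mathscr G_n$,

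$$E|g(X)|^q\le n^{q/2-1-c},\tag{A}$$

$$|Ee^{iug(X)}|\le\exp\{-\min(n^{-\eta}u^2,\ n^{c-1})\},\qquad u\in\mathbb R.\tag{B}$$

LEMMA 2.3. *Let $0<\gamma<\gamma_M$ and $C_0>0$. The sets of all $g_\nu$ with mean $0$, variance $1$ and $\|\nu\|\le C_0n^\gamma$ form a regular sequence.*

Proof. Choose $\gamma<\gamma'<\gamma''<\gamma_M$ and put $1/q:=1/2-\gamma''\theta$. By (2.2) we can fix $\theta$ so small that $2<q\le3$ and

$$-\mu/q<\sigma_-(\theta)<\sigma_+(\theta)<\lambda/q.$$

Then $H_\theta\in L^q(F)$. For $g=g_\nu$, Lemma 2.2 and (2.3) give

$$|g|+|g'|\le Cn^{\gamma'\theta}H_\theta.\tag{2.4}$$

Since $q\gamma'\theta<q\gamma''\theta=q/2-1$, condition (A) follows.

In the proof of (B), all terms $o(1)$ are uniform in $g$. Lemma 2.2, with both of its parameters arbitrarily small, gives

$$|g''(x)|\le n^{o(1)}e^{\lambda x/2},\qquad x\ge0,\tag{2.5}$$

and the analogous bound on the left. Let

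$$N:=\max\Big\{\sup_{x\ge x_0}|g'(x)|e^{-\lambda x/2},\ \sup_{x\le-x_0}|g'(x)|e^{\mu x/2}\Big\}>0.$$

Then $N_\varepsilon(g')\le2N/\varepsilon$, and $g'$ is the transform of $t\,d\nu(t)$. Apply Lemma 2.2 to $g'$, with both parameters equal to $\eta$, and integrate. We obtain

$$1\le\|g-g(0)\|_{L^2(F)}\le CN\max(1,n^\gamma/N)^{2\eta}\,\|xH_\eta(x)\|_{L^2(F)}.$$

The last norm is finite and $\eta$ is arbitrary, so $N\ge n^{-o(1)}$.

Thus there is a point $y$ in an exponential tail, say $y\ge x_0$, with $|g'(y)|\ge n^{-o(1)}e^{\lambda y/2}$. Comparison with (2.4) yields

$$e^{\lambda y}\le n^{\gamma'/\gamma''+o(1)}.$$

By (2.5), $|g'|$ lies between $|g'(y)|/2$ and $2|g'(y)|$ on an interval $[y,y+\ell]$ with $1\ge\ell\ge n^{-o(1)}$. On this interval $f\ge f_*:=n^{-o(1)}e^{-\lambda y}$, because $y=O(L)$. The law of $g(X)$ therefore dominates $p:=f_*\ell/4$ times the uniform law on an interval of length $l:=\ell|g'(y)|/2$. Hence

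$$|Ee^{iug(X)}|\le1-cp\min(1,u^2l^2).\tag{2.6}$$

As $p\ge n^{-\gamma'/\gamma''-o(1)}$ and $pl^2\ge n^{-o(1)}$, this proves (B). ∎

**3. Couplings in logarithmic dimension.** In this section $1\le r=r_n=O(L)$, and $Z$ is a standard normal vector in $\mathbb R^r$.

LEMMA 3.1. *Let $\phi_1,\ldots,\phi_r$ be centred and orthonormal in $L^2(F)$, and suppose that the unit spheres of their spans form a regular sequence. Then $S_n:=(\beta_n(\phi_j))_{j\le r}$ can be coupled with $Z$ so that*

$$|S_n-Z|=O_P\big(L^{1/2}e^{-L^2}\big).$$

Proof. Put $\tau:=e^{-L^2}$ and let $Z'$ be an independent standard normal vector. Let $\chi$ be the difference of the laws of $S_n+\tau Z'$ and $Z+\tau Z'$. It suffices to prove $\|\chi\|\to0$, for a maximal coupling of these two laws then gives the assertion. The variation of $\chi$ outside the cube $[-n,n]^r$ tends to zero.

Take $c$ from (A) and (B), and put $\eta:=c/4$ and $U:=n^\eta$. Let $V_1$ be the kernel of de la Vallée Poussin type whose Fourier transform is

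$$(2rU)^{-1}\mathbf 1_{[-rU,rU]}*\mathbf 1_{[-(r+1)U,(r+1)U]}.$$

This transform takes values in $[0,1]$ and equals $1$ on $[-U,U]$. The Schwarz inequality and Plancherel's theorem give $\|V_1\|_1\le(1+1/r)^{1/2}$. So $V:=V_1^{\otimes r}$ satisfies $\|V\|_1\le e^{1/2}$, and its spectrum lies in the ball of radius $\Lambda:=r^{1/2}(2r+1)U$.

By (B), for large $n$ the characteristic functions of $S_n$ and $Z$ are at most $e^{-n^\eta}$ in modulus for $|u|\ge U$. By Fourier inversion, the variation of $\chi-\chi*V$ on the cube is at most

$$2(2n/\tau)^re^{-n^\eta}=\exp\{O(L^3)-n^\eta\}\to0.$$

For a Borel subset $A$ of the cube we have $(\chi*V)(A)=Eh(S_n)-Eh(Z)$, where $h(v):=E(\mathbf 1_A*V)(v+\tau Z')$. By Bernstein's inequality, the $j$th derivative of $h$ in any unit direction is at most $e^{1/2}\Lambda^j$. The second order Taylor remainder for an increment $y$ is therefore at most

$$C\min(\Lambda^2|y|^2,\Lambda^3|y|^3)\le C\Lambda^q|y|^q.$$

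Lindeberg's replacement of the summands and (A) now give

$$|Eh(S_n)-Eh(Z)|\le C\Lambda^3r^{3/2}n^{-c}\to0.\qquad∎$$

LEMMA 3.2. *Let $T_n$ map $\{v\in\mathbb C^r:|v|<2L\}$ holomorphically into $\mathbb C^r$, be real on real vectors, and satisfy $|T_n|\le n^{-c}$. Put $T_n=0$ elsewhere. Then there is a standard normal vector $Z^*$ with $P\{Z^*=Z+T_n(Z)\}\to1$.*

Proof. We have $P\{|Z|\le L\}\to1$. On the real ball $|v|\le L$, Cauchy's estimate bounds the derivative of $T_n$ by $n^{-c}$ for large $n$. Hence $v\mapsto v+T_n(v)$ is injective there. Its Jacobian, and the ratio of the normal densities at $v+T_n(v)$ and at $v$, are uniformly $1+o(1)$. So the laws of $Z+T_n(Z)$ and $Z$ are at total variation distance $o(1)$. ∎

**4. The moment generating process.** Our first result identifies the number in (2.1).

THEOREM 4.1. *Under* (T), *the critical exponent of $\Delta_n^M$ is $\gamma_M$.*

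Remark 4.1. The exponent is explicit. Put

$$\zeta(z):=\sin\frac{\pi(4z-\lambda+\mu)}{2(\lambda+\mu)}\quad\text{if }\mu<\infty,\qquad \zeta(z):=(\lambda/2-z)^2\quad\text{if }\mu=\infty,$$

and $\Pi:=(\zeta-\zeta(a))(\zeta-\zeta(b))$. The map $\zeta$ takes the upper half of $\Omega$ onto a half-plane. A Schwarz–Christoffel map takes this onto a rectangle in which $\omega$ is linear. It follows that $|\omega'|$ is proportional to $\Pi^{-1/2}$ on the real part of $\Omega\setminus I$, whence

$$\gamma_+=\frac1\lambda\int_b^{\lambda/2}\Big(\frac{\Pi(\lambda/2)}{\Pi(x)}\Big)^{1/2}dx,\qquad \gamma_-=\frac1\mu\int_{-\mu/2}^a\Big(\frac{\Pi(-\mu/2)}{\Pi(x)}\Big)^{1/2}dx.$$

The integrands exceed $1$, so $\gamma_M>\gamma_0$. For $\mu=\infty$,

$$\gamma_M=\Big(\frac12-\frac b\lambda\Big)\mathbf K\Big(\frac{\lambda-2b}{\lambda-2a}\Big)>\frac\pi2\,\gamma_0.$$

For the standard exponential law this is $0.404\ldots$ on $[-1/4,1/4]$ and $0.723\ldots$ on $[-1/10,1/10]$.

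The lower bound rests on the next lemma. Too good an approximation would allow analytic continuation to detect the Gaussian noise lying beyond the largest observation.

LEMMA 4.1. *Let $\gamma>\gamma_M$, take any couplings, and let $A_n$ be events. Suppose that for every $\eta>0$ and every compact $K\subset\Omega$ free of zeros of $m$,*

$$\mathbf 1_{A_n}\max_K|M_n-\Gamma_n|=O_P\big(n^{-\gamma\min_K\omega+\eta}+n^{-1/2}\big).\tag{4.1}$$

*Then $P(A_n)\to0$.*

Proof. By symmetry suppose $\gamma>\gamma_+$, and choose $1<\rho'<\rho<\gamma/\gamma_+$. With $\sigma:=\lambda(1/2-u)$ we have $\omega(\sigma+i\xi)/u\to1/\gamma_+$ as $u\downarrow0$ and $\xi\to0$. Also $m(\lambda/2)>0$. Hence there is $\xi_0>0$ such that, for all small $u>0$, the segment $K:=\{\sigma+i\xi:|\xi|\le\xi_0\}$ is free of zeros and $\gamma\min_K\omega>\rho u$. Fix such a $u$ with

$$2\rho u<\min\{1,\ \xi_0^2,\ (\rho-\rho')^2/\lambda^2,\ \rho'-1\}.\tag{4.2}$$

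Put $y:=\rho L/\lambda$, $y':=\rho'L/\lambda$ and

$$g(x):=\exp\Big\{\sigma x-\frac{(x-y)^2}{2L}\Big\}=\Big(\frac L{2\pi}\Big)^{1/2}\int e^{(\sigma+i\xi)x}e^{-i\xi y-L\xi^2/2}\,d\xi.$$

Apply $\beta_n-W_n$ under the integral sign. On $|\xi|\le\xi_0$ use (4.1). The remaining part has expected modulus $O(n^{-\xi_0^2/2})$. Thus, for some $c>0$,

$$\mathbf 1_{A_n}|\beta_n(g)-W_n(g)|=O_P(n^{-\rho u-c}).\tag{4.3}$$

Next,

$$\|g\mathbf 1_{(-\infty,y']}\|_{L^2(F)}\le Cn^{-(\rho-\rho')^2/(2\lambda^2)},\qquad nP\{X>y'\}=n^{1-\rho'+o(1)}.$$

With probability tending to one no observation exceeds $y'$. By the Schwarz inequality,

$$n^{1/2}E[g(X);X>y']\le n^{(1-\rho')/2+o(1)}.$$

By (4.2), therefore, $\beta_n(g)=O_P(n^{-\rho u-c})$ and $Eg(X)=O(n^{-\rho u-c})$ for some $c>0$. Now (4.3) gives $\mathbf 1_{A_n}W_n(g)=O_P(n^{-\rho u-c})$.

On the other hand, integration over $[y,y+1]$ shows that $Eg^2(X)\ge n^{-2\rho u-o(1)}$. So $W_n(g)$ is normal with standard deviation at least $n^{-\rho u-o(1)}$. This forces $P(A_n)\to0$. ∎

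Proof of Theorem 4.1. For $\gamma>\gamma_M$, the events $A_n:=\{\Delta_n^M\le n^{-\gamma}\}$ satisfy (4.1), by Lemma 2.1(i) with small $\theta$. Hence $P(A_n)\to0$ for every such $\gamma$, which is the lower bound.

Let $0<\gamma<\gamma_M$. Define an operator from the centred functions in $L^2(F)$ to $L^2(I)$ by

$$\mathscr Lg(t):=Ee^{tX}g(X).$$

Let $s_1\ge s_2\ge\cdots$ be its singular values, with orthonormal systems $(\phi_j)$ and $(e_j)$ such that $\mathscr L\phi_j=s_je_j$. The function $\mathscr Lg$ is holomorphic in $\Omega$ and bounded by $C\|g\|_{L^2(F)}$ on each compact subset. It can therefore be approximated on $I$ by polynomials at a uniform geometric rate, so $s_j\le Ce^{-cj}$. If $r$ is the number of $s_j\ge n^{-\gamma}$, then

$$r=O(L),\qquad \sum_{j>r}s_j^2=O(Ln^{-2\gamma}).$$

For $w\in L^2(I)$ we have

$$\mathscr L^*w=g_\nu,\qquad \nu:=w(t)\,dt-\Big(\int_Imw\Big)\delta_0,\qquad \|\nu\|\le C\|w\|_{L^2(I)}.\tag{4.4}$$

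Since $\phi_j=\mathscr L^*(e_j/s_j)$, Lemma 2.3 applies to all unit vectors in the span of $\phi_1,\ldots,\phi_r$. Take $Z$ from Lemma 3.1, and write $h_v:=\sum_{j\le r}v_j\mathscr L\phi_j$. As $E\|M_n-h_{S_n}\|_{L^2(I)}^2=\sum_{j>r}s_j^2$, we get

$$\|M_n-h_Z\|_{L^2(I)}=O_P(L^{1/2}n^{-\gamma}).\tag{4.5}$$

Draw $B_n$ from the conditional law of a bridge given $(W_n(\phi_j))_{j\le r}=Z$. Then (4.5) also holds with $\Gamma_n$ in place of $M_n$. Lemma 2.1(ii) gives $\Delta_n^M=o_P(n^{-\gamma'})$ for every $\gamma'<\gamma$. ∎

**5. The generalized mean process.** Let

$$\omega_*:=\sup\{\omega(z):z\in\Omega,\ m(z)=0\},$$

with $\omega_*:=0$ if there is no such zero. Since $m>0$ on $I$, we have $\omega_*<1$.

THEOREM 5.1. *Under* (T), *the critical exponent of $\Delta_n^D$ is*

$$\gamma_D:=\min\Big\{\gamma_M,\ \frac1{2\omega_*}\Big\}.$$

Remark 5.1. If $e^X$ has a gamma law with shape $p$, then $\mu=p$, $\lambda=\infty$ and $m$ has no zeros. So

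$$\gamma_D=\Big(\frac12+\frac ap\Big)\mathbf K\Big(\frac{p+2a}{p+2b}\Big).$$

The same formula with $p=1$ holds for uniform $e^X$ on $(0,1)$.

The zeros can matter. Let $X$ be the sum of a standard exponential rv and an independent uniform rv on $[0,s]$, and take $I=[-1/10,1/10]$. Then $\gamma_M=0.723\ldots$ for every $s$. But $m(2\pi i/s)=0$, so $\gamma_D\to1/2$ as $s\to\infty$.

Proof of Theorem 5.1. For holomorphic $h$ with $h(0)=0$ put

$$\Psi_nh(z):=n^{1/2}z\,m(z)\Big\{\Big(1+\frac{h(z)}{n^{1/2}m(z)}\Big)^{1/z}-1\Big\}.$$

This is holomorphic where $|h|<n^{1/2}|m|$, and it vanishes at $0$. We have

$$\Delta_n^D=\sup_{t\in I}\frac{d(t)}{|t|m(t)}|\Psi_nM_n(t)-\Gamma_n(t)|.\tag{5.1}$$

Where $|h|\le n^{1/2}|m|/2$ and $|z|$ is bounded away from zero, Taylor's formula gives

$$|\Psi_nh-h|\le Cn^{-1/2}|h|^2/|m|.\tag{5.2}$$

If $h_1,h_2$ are real on $I$ with $|h_i(t)|\le n^{1/4}|t|$, the mean value theorem gives, for large $n$,

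$$|\Psi_nh_1-\Psi_nh_2|\le2|h_1-h_2|\quad\text{on }I.\tag{5.3}$$

*Upper bound.* We absorb the nonlinear part of $\Psi_n$ into a new Gaussian vector. Let $0<\gamma<\gamma_D$, and keep $r$, $Z$ and $h_v$ from the preceding proof. Choose $\theta\in(\omega_*,1)$ and $\eta\in(0,1)$ with $\gamma(\theta+\eta)<1/2$.

On $K_\theta$ the function $m$ has no zeros, and $\|h_v\|_\theta\le C|v|$. For complex $|v|<2L$, put $R_v:=\Psi_nh_v-h_v$. By (5.2) and the maximum principle, $\|R_v\|_\theta\le CL^2n^{-1/2}$.

Suppose that $w$ is real, $\|w\|_{L^2(I)}\le n^\gamma$ and $\|\mathscr L^*w\|_{L^2(F)}\le1$. Take $\nu$ from (4.4). Since $R_v(0)=0$, Lemma 2.2 yields

$$\Big|\int_IwR_v\Big|=\frac1{2\pi}\Big|\oint_{\partial K_\theta}\tilde\nu R_v\,dz\Big|\le CL^2n^{\gamma(\theta+\eta)-1/2}\le n^{-c}.\tag{5.4}$$

First take $w=e_j/s_j$, $j\le r$. This shows that Lemma 3.2 applies to

$$T_n(v):=\Big(s_j^{-1}\int_Ie_jR_v\Big)_{j\le r}.$$

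Next take any $w$ of norm $n^\gamma$ orthogonal to $e_1,\ldots,e_r$. The projection of $R_v$ on the span of these functions is $h_{T_n(v)}$, so (5.4) gives, for real $v$,

$$\|\Psi_nh_v-h_{v+T_n(v)}\|_{L^2(I)}\le n^{-\gamma}.\tag{5.5}$$

Take $Z^*$ from Lemma 3.2 and draw $B_n$ given $(W_n(\phi_j))_{j\le r}=Z^*$. By (4.5), (5.3) and (5.5),

$$\|\Psi_nM_n-\Gamma_n\|_{L^2(I)}=O_P(L^{1/2}n^{-\gamma}).$$

The function $\Psi_nM_n-\Gamma_n$ is $O_P(1)$ on $K_\theta$ and vanishes at $0$. The derivative bound in Lemma 2.1(ii) and (5.1) now give $\Delta_n^D=o_P(n^{-\gamma'})$ for every $\gamma'<\gamma$.

*Lower bound.* Let $\gamma>\gamma_D$ and $A_n:=\{\Delta_n^D\le n^{-\gamma}\}$. Fix an integer $J\ge\max(2,2\gamma)$. By the binomial series, $\Psi_nM_n=P_n+O_P(n^{-J/2})$ uniformly on $I$, where

$$P_n(z):=z\sum_{j=1}^J\frac{\prod_{l=1}^{j-1}(1-lz)}{j!}\,\frac{(M_n(z)/z)^j}{(n^{1/2}m(z))^{j-1}}.$$

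The function $\mathbf 1_{A_n}m^{J-1}(P_n-\Gamma_n)$ is holomorphic in all of $\Omega$. It is $O_P(1)$ on compact sets and $O_P(n^{-\gamma})$ on $I$. Apply Lemma 2.1(i). For each compact $K\subset\Omega$ free of zeros and each $\eta>0$ we obtain

$$\mathbf 1_{A_n}\max_K\Big|M_n-\Gamma_n+\frac{(1-z)M_n^2}{2n^{1/2}z\,m}\Big|=O_P\big(n^{-\gamma\min_K\omega+\eta}+n^{-1}\big).\tag{5.6}$$

This implies (4.1). So if $\gamma>\gamma_M$, Lemma 4.1 gives $P(A_n)\to0$.

Otherwise there is a zero $z_0\in\Omega$, necessarily nonreal, with $\gamma\omega(z_0)>1/2$. Let $K$ be a small circle about $z_0$. By (5.6),

$$\mathbf 1_{A_n}\Big\{n^{1/2}m\,(M_n-\Gamma_n)+\frac{1-z}{2z}M_n^2\Big\}$$

is $o_P(1)$ on $K$. It is holomorphic inside $K$, so it is $o_P(1)$ at $z_0$. Thus $\mathbf 1_{A_n}M_n(z_0)=o_P(1)$.

But $M_n(z_0)$ converges in law to a centred Gaussian vector in $\mathbb C$ with second absolute moment $m(2\operatorname{Re}z_0)>0$. This limit has no atom at $0$. Hence $P(A_n)\to0$. ∎

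**6. Entire moment functions.** We now drop (T) and assume that $m$ is entire.

THEOREM 6.1. (i) *If $m$ is entire and has a zero, the critical exponent of $\Delta_n^D$ is $1/2$.*

(ii) *Let $X$ be normal, and let $\Delta_n$ be either $\Delta_n^M$ or $\Delta_n^D$. For $\gamma<1/4$ there are couplings with $n^{\gamma\log\log n}\Delta_n\to0$ in probability. For $\gamma>1/4$ this quantity tends to infinity in probability under all couplings.*

Remark 6.1. An entire function of finite order without zeros is the exponential of a polynomial. By Marcinkiewicz's theorem (cf. [11]), for a moment generating function this polynomial has degree at most two. So among nondegenerate laws with entire $m$ of finite order, only lognormal $e^X$ allow $\Delta_n^D=O_P(n^{-\gamma})$ with some $\gamma>1/2$.

Proof of (i). The argument at $z_0$ in Section 5 does not use the tails, and it remains valid when $\Omega$ is replaced by a large disc. As the disc expands, $\omega(z_0)\to1$. This gives the lower bound for every $\gamma>1/2$.

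For the upper bound, let $F_n$ be the empirical distribution function and put $\varrho_n:=n^{1/2}(F_n-F)-B_n(F)$. By [10] we can arrange $\sup|\varrho_n|=O_P(Ln^{-1/2})$. We have

$$\frac{M_n(t)-\Gamma_n(t)}t=-\int e^{tx}\varrho_n(x)\,dx.$$

Uniformly on $I$, the part $|x|\le\varepsilon L$ contributes $O_P(L^2n^{-1/2+C\varepsilon})$. The rest is smaller in mean than every power of $n$, since $E|\varrho_n|\le2(F(1-F))^{1/2}$. Finally, $(\Psi_nM_n-M_n)/t=O_P(n^{-1/2})$ uniformly on $I$. As $\varepsilon$ is arbitrary, (5.1) proves (i). ∎

Proof of (ii). We take $X$ standard normal. For variance $s^2$, one standardizes $X$ in the test functions below, replaces $z^j$ by $(sz)^j$, and divides the radii by $s$.

Let $\phi_j$ now be the orthonormal Hermite polynomials. Define coefficients $[h]_j$ by

$$h(z)/m(z)=\sum_{j\ge1}[h]_j\,z^j/\sqrt{j!}.$$

Then $[M_n]_j=\beta_n(\phi_j)$ and $[\Gamma_n]_j=W_n(\phi_j)$. By Chebyshev's inequality, with probability tending to one both processes satisfy

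$$|[h]_j|\le jL^2\quad\text{for all }j.\tag{6.1}$$

Fix $0<\kappa<1$ and put $r:=\lfloor\kappa L\rfloor$. Suppose that $h$ satisfies (6.1) and $1\le j\le r$. The Schwarz inequality gives $|h/m|\le CL^4e^{j/2}=o(n^{1/2})$ on $|z|\le j^{1/2}$. By (5.2) and Cauchy's estimate on the boundary of this disc,

$$|[\Psi_nh-h]_j|\le CL^9n^{-1/2}e^{j/2}\le n^{-c}.\tag{6.2}$$

Cauchy's estimate on $|z|=r^{1/2}$ also shows that, on $I$, both $h/m$ and $\Psi_nh/m$ differ from their Taylor polynomials of degree $r$ by at most $|t|\epsilon_n$, where

$$\epsilon_n=\exp\{-(\kappa/2+o(1))L\log L\}.\tag{6.3}$$

*Upper bound.* Let $\kappa<1/2$, and choose $q\in(2,3]$ and $\rho$ with $\kappa q<\rho<1$. For polynomials of degree at most $r$, hypercontractivity (cf. [9], Chapter 5) gives

$$\|g\|_{L^q(F)}\le(q-1)^{r/2}\|g\|_{L^2(F)}\le n^{\kappa(q-2)/2}\|g\|_{L^2(F)}.$$

This proves (A) for unit vectors $g$ in the span of $\phi_1,\ldots,\phi_r$.

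For such $g$ we have $1\le\|g'\|_{L^2(F)}\le r^{1/2}$ and $\|g''\|_{L^2(F)}\le r$. By Hölder's inequality,

$$E[g'(X)^2;X^2>2\rho L]\le Cr\,n^{(q-2)(\kappa-\rho/q)}\to0.$$

So $g'(y)^2f(y)\ge1/L$ at some $y$ with $y^2\le2\rho L$. Cramér's inequality $|\phi_j(x)|\le2e^{x^2/4}$ (cf. [1], 22.14.17) gives $|g''(x)|\le2r^{3/2}e^{x^2/4}$. The argument for (2.6), with $\ell=L^{-3}$, now proves (B).

Lemma 3.1 and (6.3) give $\Delta_n^M=O_P(\epsilon_n)$. For $D_n$, put

$$h_v:=m\sum_{j\le r}v_jz^j/\sqrt{j!},\qquad T_n(v):=([\Psi_nh_v-h_v]_j)_{j\le r}.$$

Lemma 3.2 applies by (6.2). Drawing $B_n$ from $Z^*$ as before, we get $\Delta_n^D=O_P(\epsilon_n)$ from (5.1), (5.3) and (6.3). Now let $\kappa\uparrow1/2$.

*Lower bound.* Take $1/2<\kappa''<\kappa'<\kappa<1$ and put $A_n:=\{\Delta_n\le e^{-(\kappa/2)L\log L}\}$. Let $h$ be $M_n$ or $\Psi_nM_n$, as the case may be, and discard the event where (6.1) fails for $M_n$ or $\Gamma_n$.

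On $A_n$, the Taylor polynomial of degree $r$ of $(h-\Gamma_n)/m$ is bounded on $I$ by a quantity of the form (6.3). Its coefficients are at most $C^r$ times this bound. For $j\le\kappa'L$ we have $\sqrt{j!}\le e^{(\kappa'/2)L\log L}$. Together with (6.2), this gives on $A_n$

$$\max_{j\le\kappa'L}|\beta_n(\phi_j)-W_n(\phi_j)|\le2n^{-c}.$$

Let $g(x):=e^{ux-u^2}$ with $u:=(\kappa''L)^{1/2}$. Its squared Hermite coefficients are the Poisson probabilities with mean $\kappa''L$. Those of index above $\kappa'L$ have sum $o(1)$. Therefore

$$\mathbf 1_{A_n}(\beta_n(g)-W_n(g))=o_P(1).$$

Put $y':=(2L)^{1/2}$. Since $g^2f$ is the $N(2u,1)$ density and $2u-y'\to\infty$, we have $\|g\mathbf 1_{(-\infty,y']}\|_{L^2(F)}\to0$. Also

$$n^{1/2}E[g(X);X>y']\le(nP\{X>y'\})^{1/2}\to0.$$

Hence $\beta_n(g)=o_P(1)$. But $W_n(g)$ is normal with variance tending to $1$, so $P(A_n)\to0$. As $\kappa>1/2$ is arbitrary, the theorem is proved. ∎
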